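# A Short Proof of the Reassignment Theorem for Maximum Utility Product Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myklebust, Sharpe and Tunçel proved that, in the maximum utility product pricing model, two feasible assignments which disagree on ℓ customer segments are joined by ℓ feasible single reassignments. We prove this theorem by sorting. Take feasible prices for each of the two assignments, and move the segments in order of the surplus they lose when the first prices are replaced by the second. One inequality, known from tropical convexity, certifies every step with explicit prices. The proof uses no networks, duality or induction, and it allows arbitrary ties. When both assignments induce full-dimensional price polyhedra, the same inequality shows how to keep full dimension by moving groups of segments. We also give a shorter proof of their simultaneous feasibility theorem for Stackelberg spanning trees with nonnegative costs and prices.

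**Keywords:** optimal product pricing, envy-free pricing, exchange properties, tropical convexity, minimum spanning trees

**AMS Subject Classification:** 90C27, 91B24, 90C11

## 1 Introduction

We consider a seller who posts one price for each of several products, all in unlimited supply. Each customer segment then takes a product of largest surplus, or takes nothing; see [5, 6, 10]. An assignment of segments to products is *feasible* if some prices bring it about. The heuristic of Dobson and Kalish [5] searches the feasible assignments by changing one purchase at a time. It is therefore natural to ask how many such changes separate two of them.

Myklebust, Sharpe and Tunçel [8, Theorem 18] showed that the obvious lower bound is always attained: one change for each segment on which the two assignments disagree. This is the main structural theorem of their paper. They derive it by induction from a weak exchange property [8, Lemma 16], which they prove by contradiction. Each blocked reassignment supplies a negative cycle in a network on the products. A cycle in a second network, on the segments, selects some of these negative cycles. The selected cycles are then cut into paths and rejoined into cycles whose costs must be nonnegative.

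The closest other work that we know of is in tropical geometry. The subdivision of price space by customer choices is a tropical hyperplane arrangement; see Develin and Sturmfels [4], and Crowell and Tran [3] for the economic interpretation. In proving the elimination property of these arrangements, Ardila and Develin [2, Theorem 3.6] observed, in our language, that along the tropical line segment between two price vectors a customer only chooses products chosen at one of the ends. Horn [7, Proposition 4.2] applies elimination recursively to connect two cells by a path. Oh and Yoo [9, Section 4] construct related paths for triangulations of a product of two simplices, by a double induction. These papers do not state the pricing theorem. One can reach it from elimination and Horn's recursion by also resolving ties into single moves and checking that prices stay nonnegative.

We write down the whole sequence of reassignments at once, together with prices for each step. The inequality that we use is the computation of Ardila and Develin. Taking the coordinatewise minimum of two price vectors is older still, and appears in the lattice theorem of Shapley and Shubik [11]. What we add is that each segment changes its purchase at an explicit threshold, so sorting the thresholds proves the theorem. This replaces the entire network argument of [8], and it removes the recursion and the separate treatment of ties from the tropical route. The proof relies on no cited result.

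## 2 Notation and Ingredients of the Proof

There are $n$ customer segments and $m$ products, together with a null product $0$ which stands for buying nothing. Segment $i$ has reservation price $R_{ij}\in\mathbb{R}$ for product $j$, and $R_{i0}:=0$. A *price vector* is a vector $\pi\in\mathbb{R}^m_+$, extended by $\pi_0:=0$. The surplus of segment $i$ at $\pi$ is

$$u_i(\pi):=\max_{0\le j\le m}\{R_{ij}-\pi_j\}.$$

A product attaining this maximum is *best* for $i$ at $\pi$.

We identify an *assignment* with its vector of purchases $\theta=(j_1,\ldots,j_n)\in\{0,1,\ldots,m\}^n$. A price vector $\pi$ is *feasible for* $\theta$ if $j_i$ is best for $i$ at $\pi$, for every $i$. These price vectors form a polyhedron $P(\theta)\subseteq\mathbb{R}^m_+$, and $\theta$ is *feasible* if $P(\theta)\neq\emptyset$. A *single reassignment* changes the purchase of exactly one segment. These are the conventions of [8, Section 4.2]. Remark 4 covers the variant in which segments that buy nothing impose no constraint.

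Subsection 3.1 contains the complete proof of the main theorem. In Subsection 3.2 we apply the same inequality to a question from [8] about full-dimensional polyhedra. Subsection 3.3, which is independent of the other two, treats the remaining theorem of [8], on spanning trees. Section 4 concludes.

## 3 Structural Results

### 3.1 Reassignment by Sorting

**Theorem 1** (Reassignment Theorem)**.** *Let $\theta=(j_1,\ldots,j_n)$ and $\theta'=(k_1,\ldots,k_n)$ be feasible assignments which disagree on exactly $\ell$ segments. Then $\ell$ single reassignments lead from $\theta$ to $\theta'$ through feasible assignments.*

*More precisely, take any $\pi\in P(\theta)$ and $\pi'\in P(\theta')$. The $\ell$ segments may be moved, each from $j_i$ to $k_i$, in any order of nondecreasing*

$$d_i:=u_i(\pi)-u_i(\pi').$$

*Every two consecutive assignments then have a common feasible price vector.*

To see the idea, think of $\pi$ and $\pi'$ as the price lists of two shops, where entering the first costs $t$ more than entering the second. Segment $i$ takes $j_i$ from the first shop while $t\le d_i$, and takes $k_i$ from the second once $t\ge d_i$. A single shop produces the same choices by offering each product at the lower of its two total prices.

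*Proof.* Number the segments so that $d_1\le\cdots\le d_n$, and let

$$\theta^{(s)}:=(k_1,\ldots,k_s,\,j_{s+1},\ldots,j_n),\qquad 0\le s\le n.$$

For $t\in\mathbb{R}$, put $a:=\max\{t,0\}$ and $b:=\max\{-t,0\}$, and define

$$p_j(t):=\min\{\pi_j+a,\ \pi'_j+b\}. \tag{1}$$

This is a price vector, since $p(t)\geq 0$ and $p_0(t)=\min\{a,b\}=0$. For all $i$ and $j$,

$$R_{ij}-p_j(t)=\max\{R_{ij}-\pi_j-a,\ R_{ij}-\pi'_j-b\}\le\max\{u_i(\pi)-a,\ u_i(\pi')-b\}. \tag{2}$$

Note that $a-b=t$. If $d_i\ge t$, the right-hand side equals $u_i(\pi)-a$, and $j=j_i$ attains it. If $d_i\le t$, it equals $u_i(\pi')-b$, and $j=k_i$ attains it.

So at the prices $p(d_s)$, product $j_i$ is best for each $i\ge s$ and product $k_i$ is best for each $i\le s$. That is, $p(d_s)$ is feasible for both $\theta^{(s-1)}$ and $\theta^{(s)}$. In the sequence $\theta=\theta^{(0)},\ldots,\theta^{(n)}=\theta'$, omit the steps with $j_s=k_s$. Exactly $\ell$ single reassignments remain. $\square$

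**Example 2.** Take $m:=2$, $n:=3$ and

$$R:=\begin{bmatrix}0&5\\4&4\\6&0\end{bmatrix},\qquad \pi:=[3,7],\qquad \pi':=[7,3].$$

These prices induce $\theta=(0,1,1)$ and $\theta'=(2,2,0)$, and $d=(-2,0,3)$. The proof gives the following sequence, with $p(d_s)$ written above step $s$:

$$(0,1,1)\xrightarrow{[3,5]}(2,1,1)\xrightarrow{[3,3]}(2,2,1)\xrightarrow{[6,3]}(2,2,0).$$

Following the customers' choices along the straight line from $\pi$ to $\pi'$ would not work. At its midpoint $[5,5]$ segment 2 buys nothing, so that segment would be moved twice.

The two exchange results which precede the theorem in [8], namely Lemma 16 and Proposition 10 there, now follow from it.

**Corollary 3** (Weak Exchange and Simultaneous Feasibility)**.** *Let $\theta\ne\theta'$ be feasible assignments. Some segment on which they disagree can be given its $\theta'$-purchase in $\theta$ without losing feasibility. If they disagree on only one segment, then $P(\theta)\cap P(\theta')\ne\emptyset$.*

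*Proof.* Take the first step of the sequence in Theorem 1. $\square$

**Remark 4.** In the mixed integer program (1) of [8], read literally, $j_i$ has to be best for $i$ only when $j_i\ne0$. Theorem 1 holds for this notion of feasibility too, with the same definition of $u_i$ and the same proof. Indeed, (2) holds for any two price vectors. We used that $j_i$ is best at $\pi$ only to conclude that $j_i$ is best at $p(t)$, and likewise for $k_i$. For a null purchase, neither the hypothesis nor the conclusion is now required.

### 3.2 Full-Dimensional Polyhedra

Single reassignments cannot always avoid polyhedra of dimension less than $m$, as two identical segments show [8, Example 14]. The discussion after that example asks for richer moves which connect any two assignments with full-dimensional polyhedra and keep the dimension. Inequality (2) provides such moves.

Fix $\theta=(j_1,\ldots,j_n)$ and $\theta'=(k_1,\ldots,k_n)$. Partition the segments with $j_i\ne k_i$ into *groups*, two segments being in the same group when they have the same triple

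$$\bigl(j_i,\ k_i,\ R_{ij_i}-R_{ik_i}\bigr).$$

**Proposition 5.** *Suppose $P(\theta)$ and $P(\theta')$ have dimension $m$. The groups can be moved from their $\theta$-purchases to their $\theta'$-purchases one at a time, so that every assignment on the way has a polyhedron of dimension $m$. No assignment with a polyhedron of dimension $m$ gives one member of a group its $\theta$-purchase and another its $\theta'$-purchase.*

*Proof.* An inequality comparing the surpluses of two different products has a nonzero linear part in $(\pi_1,\ldots,\pi_m)$. So at an interior point of the polyhedron of an assignment, every assigned product is uniquely best. Conversely, if every assigned product is uniquely best at some price vector, then the polyhedron contains a neighbourhood of that vector in $\mathbb{R}^m_+$ and has dimension $m$.

On $P(\theta)\times P(\theta')$ we have

$$d_i=R_{ij_i}-R_{ik_i}-\pi_{j_i}+\pi'_{k_i}.$$

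These affine functions of $(\pi,\pi')\in\mathbb{R}^{2m}$ coincide within a group and are distinct for distinct groups. By avoiding finitely many hyperplanes, choose interior points $\pi$ and $\pi'$ at which distinct groups have distinct values. Move the groups in increasing order of these values.

Let $t$ lie strictly between the values of two consecutive groups. Equality in (2) requires either $j=j_i$ and $d_i\ge t$, or $j=k_i$ and $d_i\le t$. Moreover, $d_i=t$ is possible only when $j_i=k_i$. Hence each segment has a unique best product at $p(t)$, namely its purchase after the groups with values below $t$ have moved. This proves the first claim.

For the second, suppose that one member of a group with triple $(j,k,\gamma)$ buys $j$ and another buys $k$. The first forces $\pi_j-\pi_k\le\gamma$, and the second forces $\pi_j-\pi_k\ge\gamma$. The polyhedron therefore lies in a hyperplane. $\square$

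### 3.3 A Related Result for StackMST

In the Stackelberg minimum spanning tree problem (StackMST), every edge $g$ of a connected graph is either *fixed*, with a cost $c_g\ge0$, or *priceable*. A spanning tree is *feasible* if it is a minimum spanning tree (MST) for some nonnegative prices on the priceable edges.

An *exchange* in a spanning tree $T$ is a pair $(g,h)$ with $g\in T$ and $h\notin T$ such that $T-g+h$ is a spanning tree. We use the standard criterion that $T$ is an MST for weights $w$ if and only if $w_g\le w_h$ for every exchange $(g,h)$ in $T$; see [1, Chapter 13].

The next result is [8, Theorem 20]. As in that proof, we make the priceable edges common to both trees free, and those in neither tree expensive. The gain here is more modest than in Subsection 3.1: one rule prices the two remaining edges, where [8] distinguishes four cases.

**Theorem 6** (Simultaneous Feasibility for StackMST)**.** *If $T$ and $T'$ are feasible trees with $|T\setminus T'|=1$, then some nonnegative prices make both of them MSTs.*

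*Proof.* Write $T=F+f$ and $T'=F+e$, and let $D$ be the set of edges joining the two components of the spanning forest $F$. Since both trees are feasible,

$$c_g\le c_h\quad\text{for every exchange $(g,h)$ of fixed edges in $T$ or in $T'$.} \tag{3}$$

Let $M>0$ exceed all fixed costs. Let $x$ be the least cost of a fixed edge in $D$, or $M$ if there is none. Give a priceable edge the price $0$ if it is in $F$, the price $x$ if it is $e$ or $f$, and the price $M$ otherwise. Call the resulting weights $w$. If $e$ or $f$ is fixed, its cost is $x$ by (3). So $w_e=w_f=x$, and it suffices to show that $T$ is an MST.

Let $(g,h)$ be an exchange in $T$. If $g=f$, then $h\in D$ and $w_h\ge x=w_g$. If $g\in F$, then $w_g\le w_h$ holds when $g$ is priceable, when $w_h=M$, and, by (3), when both edges are fixed.

In the only remaining case, $g\in F$ is fixed, $h=e$, and $x=c_z$ for a fixed edge $z\in D$. The spanning forest $F-g+z$ has two components. Some edge of the spanning tree $T-g+e=F-g+e+f$ joins them, and this edge must be $e$ or $f$. Hence $(g,z)$ is an exchange in $T'$ or in $T$, and (3) gives $w_g\le c_z=w_h$. $\square$

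## 4 Conclusions

The reassignment theorem of [8] follows, with no additional assumption, from sorting the surplus differences and applying inequality (2). The proof is constructive. Given feasible prices for the two assignments, it finds a shortest sequence of reassignments and prices for every step in $O(nm+n\log n)$ arithmetic operations and comparisons. Revenue need not be monotone along the sequence, and by [8, Example 13] a revenue-monotone sequence need not exist.
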